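\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{{\cal F}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}
\sloppy
\begin{center}
{\Large\bf Minimax Rates for the Trend of Small-Noise Fractional SDEs\\[2pt] with Delay and a Positive H\"older Drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hd{Abstract:} We find the exact order of the minimax risk for estimating the trend, at a point of the limiting trajectory, of a stochastic differential equation with known delay driven by a small fractional Brownian motion with Hurst index $H\ge 1/2$. The drift lies between two positive constants and is H\"older continuous of order $a\le1$ in time and $b\le1$ in the delayed state. The risk is the sum of the classical nonparametric term and a second term. After the first steps, each further delay interval multiplies the exponent of the second term by the median of $a$, $b$ and $2b$. In particular, for drifts that are Lipschitz in time, the classical rate holds on every time horizon if and only if $b\ge 1/2$.

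\hd{Keywords and phrases:} Minimax lower bound; Estimation of trend; Delay equation; Non-Lipschitz drift; Resonance; Fractional Brownian motion.

\hd{AMS Subject classification (2020):} Primary 62M09, Secondary 60G22, 34K50.

\section{Introduction}

Kutoyants (2019) showed that a kernel-type estimator is consistent and asymptotically efficient for the drift of a delay equation perturbed by a small Wiener process. Prakasa Rao (2021) took up the same question for the stochastic differential equation (SDE)
$$dX_t=S(t,X_{t-\tau})\,dt+\e\,dW^H_t$$
driven by a fractional Brownian motion. The fractional model without delay had been treated by Mishra and Prakasa Rao (2011). The quantity to be estimated is $S(t_x,x)$, where $t_x$ is the time at which the delayed noiseless solution $x_{t-\tau}$ reaches a given level $x$. For a drift $S\ge\alpha>0$ with two bounded derivatives, Prakasa Rao (2021) gave the rate $\e^{2/(3-H)}$. For a Lipschitz drift with smoothness $\beta$ along the trajectory, he stated the rate $\e^{\beta/(\beta+1-H)}$ together with a matching lower bound. We call this the classical rate. It is the rate of regression in fractional Gaussian noise (cf.\ Wang (1996)), and it does not involve the delay. The argument rests on the inequality $E|X_t-x_t|^2\le C\e^2$, obtained from the Lipschitz condition and Gronwall's lemma.

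We determine how far the Lipschitz condition can be weakened, and what happens beyond that point. Let $H\ge1/2$ and $\alpha\le S\le A$, and let $S$ be H\"older of order $a\in(0,1]$ in time and $b\in(0,1]$ in the state. Put
\begin{equation}\label{rho}
m=\min(a,b),\qquad M=\max(a,b),\qquad
\rho=\begin{cases} b,& a\le b,\\ a,& b\le a\le 2b,\\ 2b,& a\ge 2b.\end{cases}
\end{equation}
Let $x_0<x<x_0+\alpha(T-\tau)$, where $T$ is the length of observation, and define $k$ by $k\tau<(x-x_0)/\alpha\le(k+1)\tau$. Theorem 3.2 shows that the minimax root mean square error for $S(t_x,x)$ is of exact order
\begin{equation}\label{intro}
\e^{m/(m+1-H)}+\e^{aM\rho^{k-1}}
\end{equation}
for $k\ge1$. For $k=0$ the second term is $\e^a$. Thus, when $\rho<1$, the best exponent available to any estimator decreases geometrically with the number of delay intervals. For $a=1$ this happens exactly when $b<1/2$. Theorem 3.1 gives the exact worst-case order of $E|X_t-x_t|^2$. For $a=1$ and $t>2\tau$, the bound $C\e^2$ holds over the whole class if $b>1/2$, fails by a power of $\log(1/\e)$ if $b=1/2$, and fails by a power of $\e$ if $b<1/2$.

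For ordinary differential equations without delay, it is known that a transversality condition such as $S\ge\alpha$ can replace Lipschitz continuity in the state; see Cid et al.\ (2022) and the references there. Kutoyants (2018, Lemma 1, credited to N.V.\ Krylov) used positivity to bound $X_t-x_t$ by a term of order $\e^b$ for a diffusion without delay whose drift has a cusp of order $b<1/2$. We know of no earlier minimax result for the trend of a delay equation with non-Lipschitz drift.

The exponent $2b$ arises as follows. Because of the delay, the velocity of the path inherits the roughness of $S$ in the state variable. One delay later, this roughness can resonate with that of $S$ itself. The dyadic summation in our upper bound and the lacunary series in our lower bound are adapted from Young (1936). The study of irregular functions averaged along a path goes back to Catellier and Gubinelli (2016), among others, and a martingale representation like the one in Lemma 3.2 is used by Galeati and Gubinelli (2022). The estimator is that of Kutoyants (2019) and Prakasa Rao (2021).

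\section{Preliminaries}

Fix $T>\tau>0$ and $x_0\in\R$. We observe $\{X_t,\,0\le t\le T\}$, where
\begin{equation}\label{sde}
dX_t=S(t,X_{t-\tau})\,dt+\e\,dW_t,\qquad X_s=x_0,\ s\le0,
\end{equation}
and $W=W^H$ is a standard fractional Brownian motion. Let $x_t$ solve
\begin{equation}\label{ode}
\frac{dx_t}{dt}=S(t,x_{t-\tau}),\qquad x_s=x_0,\ s\le 0 .
\end{equation}
For bounded continuous $S$, both equations are solved uniquely by integrating over successive intervals of length $\tau$. Put $u_t=X_t-x_t$ and $f(s,z)=S(s+\tau,z)$. Then
\begin{equation}\label{u}
u_t=\e W_t+\int_0^{(t-\tau)_+}[f(s,X_s)-f(s,x_s)]\,ds .
\end{equation}

Let $\nu=H-1/2\in[0,1/2)$. We use the representation of Mandelbrot and Van Ness (1968),
\begin{equation}\label{mvn}
W_t=c_H\int_{-\infty}^t[(t-y)^\nu-(-y)_+^\nu]\,dB_y,\qquad t\ge 0,
\end{equation}
where $B$ is a two-sided Wiener process. If $\nu=0$, this means $W=B$ and $c_H=1$. Let $\F_q=\sigma(B_y,\,y\le q)$ and $W^q_s=E[W_s\mid\F_q]$ for $0\le q\le s$. The variable $W_s-W_s^q=c_H\int_q^s(s-y)^\nu dB_y$ is independent of $\F_q$ and has standard deviation $\kappa(s-q)^H$, where $\kappa=c_H/\sqrt{2H}$. The function $s\mapsto W_s^q$ is continuously differentiable for $s>q$, and
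\begin{equation}\label{pred}
\dot W^q_s=\nu c_H\int_{-\infty}^q(s-y)^{\nu-1}dB_y,\qquad \|\dot W_s^q\|_{L^p}\le C_p(s-q)^{H-1}.
\end{equation}

Two standard facts about the Kullback--Leibler divergence $KL$ will be used.
\begin{description}
\item[(F1)] If $g$ is an adapted process, the divergence of the law of $B+\int_0^\cdot g$ on $[0,T]$ from Wiener measure is at most $\frac12E\int_0^Tg^2$ (F\"ollmer's inequality; see Lehec (2013)).
\item[(F2)] For probability measures $P_0,P_1$, numbers $\theta_0,\theta_1$ and any statistic $\hat\theta$, one has $\max_iP_i(|\hat\theta-\theta_i|\ge|\theta_1-\theta_0|/2)\ge\frac14e^{-KL(P_0,P_1)}$ (Tsybakov (2009), Section 2.2 and Theorem 2.2).
\end{description}

Throughout, $\e$ is sufficiently small. Constants may depend on the fixed parameters of the problem, but not on $\e$, on $S$, or on running variables. We write $\xi=O_*(r)$ if $\|\xi\|_{L^p}\le C_pr$ for every $p<\infty$. By the inequalities of H\"older and Minkowski, such bounds can be multiplied, raised to positive powers, summed and integrated. For example, $W_t-W_s=O_*(|t-s|^{1/2})$ on $[0,T]$. The relation $\asymp$ means that the ratio of the two sides lies between two positive constants.

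\section{Main Results}

Fix $0<\alpha<A$, $L>0$ and $a,b\in(0,1]$. The following conditions are in force.

\medskip
\noindent$(C_1)$ $\alpha\le S(t,z)\le A$ for all $(t,z)\in\R^2$.\\
$(C_2)$ $|S(t,z)-S(t',z')|\le L(|t-t'|^a+|z-z'|^b)$ for all $t,t',z,z'$.\\
$(C_3)$ $\tau>0$ and $1/2\le H<1$, and both are known.

\medskip
Let $\Theta$ be the class of all $S$ satisfying $(C_1)$ and $(C_2)$. Recall \eqref{rho}, and put $\gamma=\min(b,1/2)$. Let $\omega(\delta)=\delta^\rho$, except that $\omega(\delta)=\delta\log(1/\delta)$ when $(a,b)=(1,1/2)$. Define
$$\delta_0=\e,\qquad \delta_1=\e^M,\qquad \delta_k=\omega(\delta_{k-1}),\quad k\ge2 .$$
Thus, for each fixed $k\ge1$,
\begin{equation}\label{delta}
\delta_k\asymp\begin{cases}\e\,(\log(1/\e))^{k-1}&\mbox{if }(a,b)=(1,1/2),\\ \e^{M\rho^{k-1}}&\mbox{otherwise.}\end{cases}
\end{equation}

The first three lemmas bound $u_t$. Let $P_\ell f$ be the convolution of $f$ in $z$ with the centred Gaussian density of variance $\ell^2$. Let $f_\ell$ be its convolution with this density in both variables. Then
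$$\partial_\ell P_\ell f=\ell\,\partial_z^2P_\ell f,\qquad \partial_\ell f_\ell=\ell(\partial_s^2+\partial_z^2)f_\ell .$$
If $b<a$ and $\ell$ is bounded, $(C_2)$ gives, for $i\ge1$ and $j\ge0$,
\begin{equation}\label{moll}
\begin{aligned}
&|f-f_\ell|\le C\ell^b, &&|\partial_z^if_\ell|+|\partial_z^iP_\ell f|\le C\ell^{b-i},\\
&|\partial_s^i\partial_z^jf_\ell|\le C\ell^{a-i-j},\qquad &&|\partial_z^j(P_\ell f-f_\ell)|\le C\ell^{a-j}.
\end{aligned}
\end{equation}
Write $I(r,t)=\int_r^t[f(s,X_s)-f(s,x_s)]\,ds$.

\hd{Lemma 3.1:} Let $b<a$, $\e\le\delta\le1/3$ and $T'\le T$. Suppose that $u_t-u_r=O_*(\delta(t-r)^\gamma)$ for $0\le r<t\le T'$. Then, in the same range,
$$I(r,t)=O_*(\omega(\delta)(t-r)^b).$$

\hd{Proof:} Here $\rho=\min(a,2b)$, so $\delta$, $\delta^a$, $\delta^{2b}$ and $\delta^{b+\gamma}$ are all at most $\omega(\delta)$. Since $u_0=0$, we have $u_s=O_*(\delta)$. If $t-r\le\delta$, then $I(r,t)=O_*((t-r)\delta^b)=O_*(\delta(t-r)^b)$. Assume now that $t-r>\delta$.

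{\it Step 1: a short block.} Fix $\theta\in[0,1]$ and put
$$Z_s=x_s+\theta u_s,\qquad v_s=\theta S(s,X_{s-\tau})+(1-\theta)S(s,x_{s-\tau})\in[\alpha,A].$$
Then $dZ_s=v_s\,ds+\theta\e\,dW_s$. If $\e^2\le\ell\le T$, then $\e\ell^{1/2}\le\ell$, and hence
\begin{equation}\label{incr}
Z_s-Z_{s'}=O_*(\ell),\qquad v_s-v_{s'}=O_*(\ell^b)\qquad\mbox{for }|s-s'|\le\ell .
\end{equation}
Let $G$ be either $f_\ell$ or $\ell\partial_zf_\ell$. By \eqref{moll}, $|\partial_sG|\le C\ell^{a-1}$, $|\partial_zG|\le C\ell^{b-1}$ and $|\partial_z^2G|\le C\ell^{b-2}$. On a block $[y,y']$ of length at most $\ell$, the line $\bar Z_s=Z_y+v_y(s-y)$ satisfies $Z_s-\bar Z_s=O_*(\ell^{1+b}+\e\ell^{1/2})$. The chain rule gives
$$v_y\int_y^{y'}\partial_zG(s,\bar Z_s)\,ds=G(y',\bar Z_{y'})-G(y,Z_y)+O(\ell^a).$$
Replacing $\bar Z$ by $Z$ on both sides, we get
\begin{equation}\label{block}
\int_y^{y'}\partial_zG(s,Z_s)\,ds=\frac{G(y',Z_{y'})-G(y,Z_y)}{v_y}+O_*(e(\ell)),
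\end{equation}
where $e(\ell)=\ell^a+\ell^{2b}+\e\ell^{b-1/2}$.

{\it Step 2: scales below $\delta$.} Let $\e^2\le\ell\le\delta$ and $G=\ell\partial_zf_\ell$, so that $|G|\le C\ell^b$. Divide $[r,t]$ into at most $2(t-r)/\ell$ blocks of length at most $\ell$. Add the identities \eqref{block} and sum by parts, using \eqref{incr} for the increments of $1/v$. This yields
$$\int_r^t\ell\,\partial_z^2f_\ell(s,Z_s)\,ds=O_*\big(\ell^b+(t-r)e(\ell)/\ell\big).$$
By \eqref{moll},
$$f-f_\delta=-\int_{\e^2}^\delta\ell\,\partial_z^2f_\ell\,d\ell+O(\e^{2b}+\delta^a).$$
The quantity $\e\int_{\e^2}^1\ell^{b-3/2}d\ell$ is of order $\e^{2b}$, $\e\log(1/\e)$ or $\e$ according as $b<1/2$, $b=1/2$ or $b>1/2$. In each case it is at most $C\omega(\e)\le C\omega(\delta)$. Since also $\delta^{1+b}\le\delta(t-r)^b$, we obtain
\begin{equation}\label{high}
\int_r^t(f-f_\delta)(s,Z_s)\,ds=O_*(\omega(\delta)(t-r)^b).
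\end{equation}
We use this with $\theta=0$ and $\theta=1$.

{\it Step 3: scales above $\delta$.} We have $f_\delta(s,X_s)-f_\delta(s,x_s)=\int_0^1u_s\,\partial_zf_\delta(s,Z_s)\,d\theta$. It remains to bound $\int_r^tu_s\,\partial_zf_\delta(s,Z_s)\,ds$ uniformly in $\theta$. Put $w_s=u_s/v_s$ and $g_s=f_\delta(s,Z_s)$. Let $\Sigma_j$ be the sum of $w_y(g_{y'}-g_y)$ over the partition of $[r,t]$ into blocks $[y,y']$ of length $\ell_j=2^{-j}(t-r)$. Choose $n$ with $\delta/2<\ell_n\le\delta$.

On each block of the $n$th partition, replace $u_s$ by $u_y$ and apply \eqref{block} with $G=f_\delta$. This gives
$$\int_r^tu_s\,\partial_zf_\delta(s,Z_s)\,ds=\Sigma_n+O_*\big((t-r)(\delta^{b+\gamma}+e(\delta))\big)=\Sigma_n+O_*((t-r)\omega(\delta)).$$
For $j\le n$, the increments of $w$ and $g$ over a block of length $\ell_j$ are $O_*(\delta\ell_j^\gamma)$ and $O_*(\ell_j^b)$, by the hypothesis and \eqref{incr}. Thus $\Sigma_0=O_*(\delta(t-r)^b)$. The difference $\Sigma_j-\Sigma_{j-1}$ is a sum of $2^{j-1}$ products of one increment of each kind. Hence
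$$\Sigma_n-\Sigma_0=O_*\Big((t-r)\,\delta\sum_{j=1}^n\ell_j^{b+\gamma-1}\Big).$$
The factor $\delta\sum_j\ell_j^{b+\gamma-1}$ is $O(\delta^{2b})$, $O(\delta\log(1/\delta))$ or $O(\delta)$ according as $b<1/2$, $b=1/2$ or $b>1/2$. In each case it is $O(\omega(\delta))$. Together with \eqref{high}, this proves the lemma.\qed

On $[0,\tau]$ the velocity $S(s,x_0)$ has not yet inherited any roughness from the state variable. This improves the first step.

\hd{Lemma 3.2:} If $a\ge2b$, then $I(r,t)=O_*(\e^a(t-r)^b)$ for $0\le r<t\le\tau$.

\hd{Proof:} On $[0,\tau]$ we have $X_s=x_s+\e W_s$ and $\dot x_s=v_s:=S(s,x_0)$. If $t-r\le\e$, then $I(r,t)=O_*((t-r)\e^b)=O_*(\e(t-r)^b)$. Assume that $t-r>\e$.

{\it Step 1: a weighted estimate.} Fix $q\in[0,t)$ and $\eta\in(0,\e]$. For $s>q$ put
$$\ell_s=\kappa\eta(s-q)^H,\qquad Y_s=x_s+\eta W_s^q .$$
Let $w$ be a continuously differentiable process on $(q,t]$ with $w_s=O_*((s-q)^\nu)$ and $\int_q^t\|\dot w_s\|_{L^p}ds\le C_p$ for all $p$. We claim that, for $j=1,2$,
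\begin{equation}\label{claim}
\int_{r\vee q}^tw_s\,\ell_s^{j-1}\,\partial_z^jP_{\ell_s}f(s,Y_s)\,ds=O_*(\eta^{a-1}(t-r)^b).
\end{equation}

Let $G_\ell=f_\ell-f(r,x_r)$ if $j=1$, and $G_\ell=\ell\partial_zf_\ell$ if $j=2$. In both cases $|\partial_sG_\ell|\le C\ell^{a-1}$ and $|\partial_zG_\ell|+|\partial_\ell G_\ell|\le C\ell^{b-1}$. Put $g_s=G_{\ell_s}(s,Y_s)$. Since $\eta<t-r$, we have $g_s=O_*((t-r)^b)$ on the range of integration. By \eqref{pred}, both $\dot\ell_s$ and $\eta\dot W_s^q$ are $O_*(\ell_s/(s-q))$. Therefore
$$\dot g_s=v_s\,\partial_zG_{\ell_s}(s,Y_s)+O_*\big(\ell_s^{a-1}+\ell_s^b/(s-q)\big).$$
Let $\bar v$ be the Gaussian mollification of $S(\cdot,x_0)$ at scale $\eta$. Then $\bar v\ge\alpha$, $|v-\bar v|\le C\eta^a$ and $|\bar v'|\le C\eta^{a-1}$. Using the last bound in \eqref{moll}, we find that
$$\ell_s^{j-1}\partial_z^jP_{\ell_s}f(s,Y_s)=\dot g_s/\bar v_s+R_s,$$
where
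$$R_s=O_*\Big(\ell_s^{a-1}+\eta^a\ell_s^{b-1}+\frac{\ell_s^b}{s-q}\Big)=O_*\big(\eta^{a-1}(s-q)^{-H}+\eta^b(s-q)^{Hb-1}\big).$$
As $\nu-H=-1/2$, the integral of $w_sR_s$ is $O_*(\eta^{a-1}(t-r)^{1/2}+\eta^b)$. This is within the bound \eqref{claim}, because $b\le1/2$ and $\eta<t-r$. Integration by parts shows that the integral of $(w_s/\bar v_s)\dot g_s$ is $O_*((1+\eta^{a-1})(t-r)^b)$. (If $q\ge r$, integrate from $q'>q$ and let $q'\downarrow q$.) The claim follows.

{\it Step 2: the conditional mean.} Take $q=0$ and put $\Phi(\eta)=\int_r^tP_{\ell_s}f(s,Y_s)\,ds$. Then $E[I(r,t)\mid\F_0]=\Phi(\e)-\Phi(0+)$, and
$$\Phi'(\eta)=\int_r^t\big[W_s^0\,\partial_zP_{\ell_s}f(s,Y_s)+\kappa s^H\ell_s\,\partial_z^2P_{\ell_s}f(s,Y_s)\big]ds .$$
The weights $W_s^0$ and $\kappa s^H$ are admissible in \eqref{claim}. Integrating over $0<\eta\le\e$ gives $E[I(r,t)\mid\F_0]=O_*(\e^a(t-r)^b)$.

{\it Step 3: the fluctuation.} Take $\eta=\e$. For fixed $s$, the process $q\mapsto P_{\kappa\e(s-q)^H}f(s,x_s+\e W_s^q)$ is the martingale $E[f(s,X_s)\mid\F_q]$. It\^o's formula and the stochastic Fubini theorem give
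$$I(r,t)-E[I(r,t)\mid\F_0]=\e c_H\int_0^tD_q\,dB_q,$$
$$D_q=\int_{r\vee q}^t(s-q)^\nu\,\partial_zP_{\kappa\e(s-q)^H}f(s,x_s+\e W_s^q)\,ds .$$
The interchange is allowed because, for fixed $\e$, the integrand is bounded by a multiple of $(s-q)^{Hb-1/2}$, which is square integrable. By \eqref{claim}, $D_q=O_*(\e^{a-1}(t-r)^b)$ uniformly in $q$. The Burkholder--Davis--Gundy inequality completes the proof.\qed

\hd{Lemma 3.3:} For every $k\ge0$ and $0\le r<t\le\min(T,(k+1)\tau)$, we have $u_t-u_r=O_*(\delta_k(t-r)^\gamma)$ uniformly over $S\in\Theta$. In particular, $u_t=O_*(\delta_k)$.

\hd{Proof:} For $k=0$ we have $u=\e W$. We pass from $k-1$ to $k$ by means of \eqref{u}. If $a\le b$, the integrand there is $O_*(\delta_{k-1}^b)$, and $\delta_{k-1}^b=\delta_k$. If $b<a$ and $k\ge2$, apply Lemma 3.1 with $\delta=\delta_{k-1}$. If $b<a<2b$ and $k=1$, the same lemma applies, since $\omega(\e)=\e^a=\delta_1$. The case $a\ge2b$, $k=1$ is Lemma 3.2.\qed

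The next lemma is the construction behind the lower bounds. Let $\|R\|_{a,b}$ be the sum of $\sup|R|$ and the least constant $L$ for which $R$ satisfies $(C_2)$. For $0<\beta\le1$ put $\varphi_\beta(y)={\rm sgn}(\sin y)|\sin y|^\beta$. This function is bounded and H\"older of every order up to $\beta$.

\hd{Lemma 3.4:} Fix $k\ge0$, $t^*>k\tau$, $V>0$ and $c_0>0$. There is a smooth function $\chi$ with compact support in $(0,t^*)$ and, for all small $\e$, there are drifts $S_0,S_1$ with the following properties.
\begin{description}
\item[(i)] $\|S_i-V\|_{a,b}\le c_0$, and $S_i(t,z)=V$ for $t\ge t^*$.
\item[(ii)] $S_1(t,z)-S_0(t,z)=\e\chi(t)$.
\item[(iii)] The corresponding solutions of \eqref{ode} satisfy $x^i_t=x_0+Vt+o_i$ for $t\ge t^*$, where $o_0,o_1\to0$ as $\e\to0$ and $o_1-o_0\asymp\delta_k$.
\end{description}

\hd{Proof:} By translation, assume that $x_0=0$. Call $x_t^i-Vt$ the offset of $x^i$. Fix $\mu>0$ with $(k+1)\mu<\min(\tau,t^*-k\tau)$, and define the time slots
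$$J_{l,j}=[l\tau+j\mu,\ l\tau+(j+1)\mu],\qquad 0\le l,j\le k .$$
During $J_{l,j}$, $l\ge1$, the equation reads the values of the path on $J_{l-1,j}$. Let $\chi\ge0$ be smooth and not identically zero, with compact support in $(0,\mu)$. Put $\chi_{l,j}(t)=\chi(t-l\tau-j\mu)$.

Start from $S_0=V$ and $S_1=V+\e\chi$. At stages $j=1,\dots,k$ we add the same term to both drifts. The term of stage $j$ vanishes unless $t\in J_{j-1,j}\cup J_{j,j}$. These slots come after all those used earlier, so the paths on the earlier slots are unchanged. Each added term will have norm $\|\cdot\|_{a,b}$ at most $Cc$, where $c>0$ is a constant that we fix small enough for (i) to hold. Let $\Delta_j$ be the increment of $x^1-x^0$ across $J_{j,j}$. Then $\Delta_0=\e\int\chi$, and we show by induction that $\Delta_j\asymp\delta_j$.

{\it Direct stage.} This is used for $j=1$, and for all $j$ if $a<2b$. Add
$$c\,\chi_{j,j}(t)\,\varphi_M(z-V(t-\tau)).$$
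The offset of $x^0$ remains zero. On $J_{j-1,j}$ the offset of $x^1$ is the constant $D=\Delta_0+\dots+\Delta_{j-1}\asymp\delta_{j-1}$. Hence $\Delta_j=c\,\varphi_M(D)\int\chi\asymp\delta_{j-1}^M=\delta_j$.

{\it Resonant stage.} This is used for $j\ge2$ when $a\ge2b$, so that $b\le1/2$. The slot $J_{j-2,j}$ is never used, so the offset of $x^i$ there is a constant $p_i$. Let $q_i$ be its offset at the left end of $J_{j-1,j}$. The only slot used between these two is $J_{j-1,j-1}$. Consequently
\begin{equation}\label{phase}
(q_1-p_1)-(q_0-p_0)=\Delta_{j-1}=:\Delta .
\end{equation}
Put $N=\lfloor(b/4)\log_2(1/\Delta)\rfloor$ and $\ell_n=2^n\Delta$, so that $\ell_N\le\Delta^{1-b/4}$. Define
$$g(z)=\sum_{n=0}^N\ell_n^b\cos\frac z{\ell_n},\qquad G(z)=\sum_{n=0}^N\ell_n^{1+b}\sin\frac z{\ell_n},\qquad \tilde g(z)=-\sum_{n=0}^N\ell_n^b\sin\frac z{\ell_n}.$$
Since $\sum_n\ell_n^b\min(2,|y|/\ell_n)\le C|y|^b$, the functions $g$ and $\tilde g$ are $b$-H\"older uniformly in $\e$. They are also uniformly bounded. Add
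$$c\,\chi_{j-1,j}(t)\,g(z)+c\,\chi_{j,j}(t)\,\tilde g(z-V\tau-q_0+p_0).$$
The first term puts a small oscillation on the path, and the second reads it one delay later.

Write $\bar\chi=\chi_{j-1,j}$ and $y_i(s)=V(s-\tau)+p_i$. For $s\in J_{j-1,j}$ we have $x^i_{s-\tau}=y_i(s)$ and $x_s^i=Vs+q_i+\zeta_i(s)$. Here, by two integrations by parts,
\begin{equation}\label{zeta}
\zeta_i(s)=c\int_{-\infty}^s\bar\chi(r)g(y_i(r))\,dr=\frac cV\bar\chi(s)G(y_i(s))+O(\ell_N^{2+b}).
\end{equation}
By \eqref{phase}, the increment of the offset of $x^i$ across $J_{j,j}$ is
$$R_i=c\int\bar\chi(s)\,\tilde g\big(y_i(s)+d_i+\zeta_i(s)\big)\,ds,\qquad d_0=0,\quad d_1=\Delta .$$
We have $|\tilde g'|\le C\Delta^{b-1}$, $|\tilde g''|\le C\Delta^{b-2}$ and $|\zeta_i|\le C\ell_N^{1+b}$. Taylor's formula and \eqref{zeta} give
\begin{equation}\label{taylor}
R_i=c\int\bar\chi\,\tilde g(y_i+d_i)\,ds+\frac{c^2}V\int\bar\chi^2\,\tilde g'(y_i+d_i)G(y_i)\,ds+O\big(\Delta^{b-1}\ell_N^{2+b}+\Delta^{b-2}\ell_N^{2+2b}\big).
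\end{equation}
The two remainder terms are bounded by the powers of $\Delta$ with exponents $1+3b/2-b^2/4$ and $5b/2-b^2/2$. Both exponents are at least $9b/4$.

The function $y\mapsto\tilde g(y+d)$ is a trigonometric sum without constant term. The function $y\mapsto\tilde g'(y+d)G(y)$ is a trigonometric sum with constant term $\frac12\sum_n\ell_n^{2b}\sin(d/\ell_n)$. In both sums the non-zero frequencies are at least $1/\ell_N\ge\Delta^{-1/2}$, and the moduli of the coefficients add up to $O(\Delta^{-1})$. As $\bar\chi$ is a fixed smooth function of compact support, repeated integration by parts shows that the non-constant terms contribute $O(\Delta^2)$ to \eqref{taylor}. Therefore $R_0=O(\Delta^{9b/4})$ and
$$\Delta_j=R_1-R_0=\frac{c^2}{2V}\Big(\int\chi^2\Big)\sum_{n=0}^N\ell_n^{2b}\sin(2^{-n})+O(\Delta^{9b/4})\asymp\Delta^{2b}\sum_{n=0}^N2^{n(2b-1)} .$$
The last expression is of order $\Delta^{2b}$ if $b<1/2$. If $b=1/2$, which forces $a=1$, it is of order $\Delta\log(1/\Delta)$. In both cases $\Delta_j\asymp\omega(\Delta)\asymp\delta_j$. Integration by parts also shows that each offset changes by $O(\Delta^2)$ across the whole of $J_{j-1,j}$.

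Adding the increments over all slots, we get $o_0\to0$ and
$$o_1-o_0=\sum_{j\le k}\Delta_j+O\Big(\sum_{j<k}\Delta_j^2\Big)\asymp\delta_k .$$
This proves (iii).\qed

Put
$$h=\e^{1/(m+1-H)},\qquad \lambda=H-m/4 .$$
Then $\nu<\lambda<H$, $\e h^{H-1}=h^m$ and $\e h^\lambda\le h$. Let $\Xi$ be the $\lambda$-H\"older constant of $W$ on $[0,T]$. By Kolmogorov's criterion it has moments of all orders. For a function $U$ on $\R$, let $|U|_0^2=\int U^2$ and, for $\nu>0$,
$$|U|_\nu^2=\iint|U(t)-U(s)|^2|t-s|^{-1-2\nu}\,ds\,dt .$$

\hd{Lemma 3.5:} Let $S_0,S_1\in\Theta$. Suppose that $S_1-S_0$ is Lipschitz and vanishes for $t$ outside a compact subset of $(0,T)$. Let $X$ solve \eqref{sde} with drift $S_0$, and put $U(t)=(S_1-S_0)(t,X_{t-\tau})$, extended by zero outside $[0,T]$. If $E|U|_\nu^2\le K\e^2$, then for every real functional $\Psi$ and every estimator $\hat\Psi$,
$$\max_{i=0,1}E_{S_i}|\hat\Psi-\Psi(S_i)|^2\ge c(K,H)\,|\Psi(S_1)-\Psi(S_0)|^2,\qquad c(K,H)>0 .$$

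\hd{Proof:} If $\nu=0$, let $g=U$. Otherwise let $g$ be the Marchaud derivative
$$g(t)=\frac\nu{\Gamma(1-\nu)}\int_0^\infty\frac{U(t)-U(t-y)}{y^{1+\nu}}\,dy .$$
The process $U$ is adapted and $\lambda$-H\"older with $\lambda>\nu$. Hence $g$ is adapted, continuous and zero for $t\le0$. Since $|\hat g(\xi)|=|\xi|^\nu|\hat U(\xi)|$, Plancherel's theorem gives $\int g^2=C|U|_\nu^2$. Fractional integration inverts the Marchaud derivative (for both facts see Samko et al.\ (1993)), so
$$\int_0^t(t-y)^\nu g(y)\,dy=\Gamma(1+\nu)\int_0^tU(y)\,dy .$$
Replacing $B$ in \eqref{mvn} by $\tilde B=B-(c_H\Gamma(1+\nu)\e)^{-1}\int_0^\cdot g$ therefore replaces $W$ by $\tilde W=W-\e^{-1}\int_0^\cdot U$. The process $X$ solves \eqref{sde} with drift $S_1$ and noise $\tilde W$. Thus the laws $P_0,P_1$ of the observation under $S_0,S_1$ are the images of the laws of $\tilde B$ and $B$ under the same measurable map. The divergence does not increase under such a map. Applying (F1) conditionally on $\F_0$ gives $KL(P_0,P_1)\le CK$, and (F2) completes the proof.\qed

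\hd{Theorem 3.1:} Suppose that $(C_1)$--$(C_3)$ hold. Fix $t\in(0,T]$ and let $k\tau<t\le(k+1)\tau$. Then, as $\e\to0$,
$$\inf_{\hat x}\sup_{S\in\Theta}E_S|\hat x-x_t|^2\ \asymp\ \sup_{S\in\Theta}E_S|X_t-x_t|^2\ \asymp\ \delta_k^2 ,$$
where the infimum is over all estimators based on $\{X_s,\,0\le s\le T\}$.

\hd{Proof:} The upper bound is Lemma 3.3. For the lower bound, apply Lemma 3.4 with $t^*=t$, any $V\in(\alpha,A)$ and $c_0=\min(V-\alpha,A-V,L)$. Both drifts lie in $\Theta$, and $U=\e\chi$. Lemma 3.5 with $\Psi(S)=x_t$ gives the result.\qed

We turn to the trend. Let $x_0<x<x_0+\alpha(T-\tau)$, and define $t_x$ by $x_{t_x-\tau}=x$. Fix $T_1$ with $(x-x_0)/\alpha<T_1<T-\tau$, and put
\begin{equation}\label{est}
\hat f_\e(t)=\frac{X_{t+h}-X_{t-h}}{2h},\qquad \sigma=T_1\wedge\inf\{s\ge0:X_s=x\},\qquad \hat S_\e(x)=\hat f_\e(\sigma+\tau).
\end{equation}
These are kernel-type estimators with the uniform kernel and bandwidth $h$. The window of $\hat S_\e(x)$ has a random centre, so moment bounds for deterministic integrands do not apply to it. We use instead the fact that the centre is known a time $\tau$ in advance.

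\hd{Lemma 3.6:} $W_{\sigma+\tau+h}-W_{\sigma+\tau-h}=O_*(h^H)$.

\hd{Proof:} Assume that $h\le\tau/2$. Since $\sigma$ is a bounded stopping time, $B'_y=B_{\sigma+y}-B_\sigma$, $y\ge0$, is a Wiener process. This settles the case $\nu=0$. For $\nu>0$, let $Q(z)=c_H[(z+h)_+^\nu-(z-h)_+^\nu]$. Then $\int Q'=0$ and $\int Q^2=(2h)^{2H}$. Integration by parts in \eqref{mvn} gives
$$W_{t+h}-W_{t-h}=\int_{-h}^\infty Q'(z)(B_{t-z}-B_{t-\tau})\,dz .$$
Both sides are continuous in $t\ge\tau$, so we may take $t=\sigma+\tau$. The integral over $z\le\tau$ equals $\int_0^{\tau+h}Q(\tau-y)\,dB'_y$, a centred Gaussian variable with variance at most $(2h)^{2H}$. For $z>\tau$ we have $|Q'(z)|\le Chz^{\nu-2}$ and
$$|B_{\sigma+\tau-z}-B_\sigma|\le2\sup_{-z\le y\le T}|B_y|=O_*(z^{1/2}).$$
As $\nu<1/2$, the integral over $z>\tau$ is $O_*(h)$.\qed

\hd{Theorem 3.2:} Suppose that $(C_1)$--$(C_3)$ hold, and let $\e\to0$.
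\begin{description}
\item[(i)] Fix $x\in(x_0,x_0+\alpha(T-\tau))$ and let $k\tau<(x-x_0)/\alpha\le(k+1)\tau$. Then
$$\inf_{\hat S}\sup_{S\in\Theta}E_S|\hat S-S(t_x,x)|^2\ \asymp\ \e^{2m/(m+1-H)}+\delta_k^{2a},$$
and this order is attained by $\hat S_\e(x)$.
\item[(ii)] Fix $t_0\in(\tau,T)$ and let $k\tau<t_0-\tau\le(k+1)\tau$. Then
$$\inf_{\hat f}\sup_{S\in\Theta}E_S|\hat f-S(t_0,x_{t_0-\tau})|^2\ \asymp\ \e^{2m/(m+1-H)}+\delta_k^{2b},$$
and this order is attained by $\hat f_\e(t_0)$.
\end{description}

\hd{Proof:} {\it Upper bounds.} In (i), put $s_x=t_x-\tau$. Then $s_x\le(x-x_0)/\alpha\le(k+1)\tau$. We have $X_\sigma=x$ unless the level is not reached by time $T_1$. Hence
$$0\le x-X_\sigma\le\big(\e|W_{T_1}|-(x_0+\alpha T_1-x)\big)_+=O_*(\e^n)\quad\mbox{for every }n .$$
By $(C_1)$ and Lemma 3.3,
$$\alpha|\sigma-s_x|\le|X_\sigma-X_{s_x}|+2\e\sup_{[0,T]}|W|\le|X_\sigma-x|+|u_{s_x}|+2\e\sup_{[0,T]}|W|=O_*(\delta_k).$$
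For $|y|\le1$ we have $|X_{\sigma+hy}-X_\sigma|\le Ah+\e h^\lambda\Xi\le(A+\Xi)h$. By Lemma 3.6 and $(C_2)$,
\begin{align*}
\hat S_\e(x)-S(t_x,x)&=\frac12\int_{-1}^1[S(\sigma+\tau+hy,X_{\sigma+hy})-S(s_x+\tau,x)]\,dy+O_*(\e h^{H-1})\\
&=O_*(\delta_k^a+h^m).
\end{align*}
In (ii) the centre is deterministic, and $X_{t_0-\tau+hy}-x_{t_0-\tau}=O_*(h+\delta_k)$. The same decomposition gives $O_*(\delta_k^b+h^m)$.

{\it Set-up for the lower bounds.} In (i), choose $V\in(\alpha,A)$ so close to $\alpha$ that $(x-x_0)/V>k\tau$, and put $t_0=\tau+(x-x_0)/V$. In (ii), choose any $V\in(\alpha,A)$ and put $x=x_0+V(t_0-\tau)$. In both cases $(k+1)\tau<t_0<T$. Let $\chi_*$ be a smooth function with values in $[0,1]$, equal to one near $t_0$, with compact support in $(\max(\tau,t_0-\tau/2),T)$. Adding to the drift a term with the factor $\chi_*(t)$ does not change the solution of \eqref{ode} up to time $t_0-\tau/2$. We bound the risk below by each of the two terms in turn. The constant $c>0$ is taken small enough for all drifts to lie in $\Theta$.

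{\it The second term.} Take the drifts of Lemma 3.4 with $k\tau<t^*<t_0-\tau$ and $c_0=\frac12\min(V-\alpha,A-V,L)$. For small $\e$, the value of $t_x$ under $S_i$ is $t_0-o_i/V$, and $x^i_{t_0-\tau}=x+o_i$. Add to both drifts the term
$$c\,\chi_*(t)\,\varphi_a(t-t_0+o_0/V)\ \mbox{ in (i)},\qquad c\,\chi_*(t)\,\varphi_b(z-x-o_0)\ \mbox{ in (ii)}.$$
This changes neither $t_x$ nor $x^i_{t_0-\tau}$. The two values of the estimand now differ by $c\,\varphi_a((o_1-o_0)/V)\asymp\delta_k^a$ in (i), and by $c\,\varphi_b(o_1-o_0)\asymp\delta_k^b$ in (ii). The drifts still differ by $\e\chi(t)$, so Lemma 3.5 applies.

{\it The first term.} Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1=\psi(0)$. Take $S_0=V$ and
$$S_1(t,z)=\begin{cases}V+ch^m\psi((t-t_0)/h),& a\le b,\\ V+ch^m\chi_*(t)\psi((z-x)/h),& b<a.\end{cases}$$
Under both drifts $t_x=t_0$, so the values of either estimand differ by $ch^m$. Write the function $U$ of Lemma 3.5 as $U(t)=ch^mU_1(t/h)$. By scaling,
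$$|U|_\nu^2=c^2h^{2m+1-2\nu}|U_1|_\nu^2=c^2\e^2|U_1|_\nu^2 .$$
It remains to show that $E|U_1|_\nu^2\le C$. If $a\le b$, then $U_1$ is a translate of $\psi$. If $b<a$, then $U_1(y)=\chi_*(hy)\psi(\xi(y))$ with $\xi(y)=(X_{hy-\tau}-x)/h$. Under $S_0$, for $hy,hy'\in[\tau,T]$,
$$|\xi(y)-\xi(y')-V(y-y')|\le\e h^{\lambda-1}\Xi\,|y-y'|^\lambda\le\Xi\,|y-y'|^\lambda .$$
It follows that the diameter of the support of $U_1$ and its $\lambda$-H\"older constant are both at most $R=C(1+\Xi)^{1/(1-\lambda)}$, where we take $C\ge1$. Since $|U_1|\le1$ and $\lambda>\nu$, we get $|U_1|_\nu^2\le CR^3$, which has bounded expectation. Lemma 3.5 now bounds the risk below by a positive multiple of $h^{2m}=\e^{2m/(m+1-H)}$.\qed

\section{Comments}

\hd{Remarks 4.1:} Formula \eqref{intro} follows from Theorem 3.2(i) and \eqref{delta}. At $(a,b)=(1,1/2)$ the logarithm is absorbed by the first term, whose exponent is less than one. The classical rate $\e^{m/(m+1-H)}$ holds for $S(t_x,x)$ for all $T$ and all admissible $x$ if and only if
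$$a=1\ \mbox{ and }\ b\ge1/2,\qquad\mbox{or}\qquad b=1\ \mbox{ and }\ a\ge H .$$
Indeed, $\rho=1$ is necessary, and this means that $b=1$, or that $a=1$ and $b\ge1/2$. In the latter case the first term of \eqref{intro} dominates. When $b=1$ it dominates exactly if $a\ge a/(a+1-H)$, that is, $a\ge H$. As an example of the other regime, take $H=1/2$, $a=1$ and $b=1/4$. The minimax exponents for $k=0,1,2,3,4,5,\dots$ are
$$\tfrac13,\ \tfrac13,\ \tfrac13,\ \tfrac14,\ \tfrac18,\ \tfrac1{16},\ \dots$$

\hd{Remarks 4.2:} More smoothness in time does not remove the loss. If $a=1>b$, then $\varphi_M=\varphi_a=\sin$. Every drift used in the lower bounds then has time derivatives of each order bounded uniformly in $\e$. By taking $c$ small, we see that both theorems remain true when any finite number of these derivatives is required to be bounded by $L$.

The loss is caused by the delay. If $\tau=0$ and $a=1$, the inverse function of $x_t$ solves $dt/dz=1/S(t,z)$, whose right side is Lipschitz in the unknown $t$. A change of size $\e$ in $S$ then moves $x_t$ by $O(\e)$ for every $b$.

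\hd{Remarks 4.3:} The delay and the index $k$ are fixed, and our constants are not uniform in them. As usual in minimax bounds, the least favourable drifts depend on $\e$. The construction of Lemma 3.4 does not involve $H$, but Lemmas 3.1 and 3.2 use $H\ge1/2$. We have not determined the minimax rate for $H<1/2$.

\bigskip
\noindent{\bf References}
\begin{description}
\item Catellier, R. and Gubinelli, M. (2016) Averaging along irregular curves and regularisation of ODEs, {\it Stochastic Process. Appl.}, {\bf 126}, 2323--2366.
\item Cid, J.\'A., L\'opez Pouso, R. and Rodr\'{\i}guez-L\'opez, J. (2022) Uniqueness criteria for ordinary differential equations with a generalized transversality condition at the initial condition, {\it Electron. J. Qual. Theory Differ. Equ.}, No.~6, 1--14.
\item Galeati, L. and Gubinelli, M. (2022) Noiseless regularisation by noise, {\it Rev. Mat. Iberoam.}, {\bf 38}, 433--502.
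\item Kutoyants, Yu.A. (2018) On cusp location estimation for perturbed dynamical systems, arXiv:1806.06383.
\item Kutoyants, Yu.A. (2019) On nonparametric estimation for SDE with delay, {\it Publ. Inst. Statist. Univ. Paris}, {\bf 63}, No.~2--3, 11--20.
\item Lehec, J. (2013) Representation formula for the entropy and functional inequalities, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 49}, 885--899.
\item Mandelbrot, B.B. and Van Ness, J.W. (1968) Fractional Brownian motions, fractional noises and applications, {\it SIAM Rev.}, {\bf 10}, 422--437.
\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011) Nonparametric estimation of trend for stochastic differential equations driven by fractional Brownian motion, {\it Statist. Infer. Stoch. Proc.}, {\bf 14}, 101--109.
\item Prakasa Rao, B.L.S. (2021) Nonparametric estimation of trend for SDEs with delay driven by fractional Brownian motion with small noise, arXiv:2104.03552.
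\item Samko, S.G., Kilbas, A.A. and Marichev, O.I. (1993) {\it Fractional Integrals and Derivatives: Theory and Applications}, Gordon and Breach, Yverdon.
\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.
\item Wang, Y. (1996) Function estimation via wavelet shrinkage for long-memory data, {\it Ann. Statist.}, {\bf 24}, 466--484.
\item Young, L.C. (1936) An inequality of the H\"older type, connected with Stieltjes integration, {\it Acta Math.}, {\bf 67}, 251--282.
\end{description}
\end{document}
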